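# Hard-Label Extraction of Deep ReLU Networks in Polynomial Time: A Sharp Threshold in the Residual Branch Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryptanalytic attacks can copy a ReLU network from its predicted labels alone. Their running time rests on heuristic assumptions, however, and it has been asked whether hard-label extraction remains polynomial as the depth grows. We give an algorithm that provably recovers the real-valued output of a network, exactly and up to a positive factor, from one-bit answers. It runs in polynomial time at any depth, provided that the pre-activations have stable, nearly orthogonal gradients and moderate size. For Gaussian residual networks of depth $L$, polynomially related width and branch scale proportional to $L^{-\gamma}$, this leads to a complete dichotomy. Exact extraction takes polynomial time if $\gamma\ge 1/2$, whereas every algorithm needs $\exp(L^{\Omega(1)})$ queries if $\gamma<1/2$. The same algorithm extracts Gaussian fully connected networks of every fixed depth.

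## 1 Introduction

Trained neural networks are often deployed as services: a user submits an input and receives a prediction, while the weights stay private. Whether such access suffices to reconstruct the network is a basic question in query learning, with direct consequences for security (Tramèr et al., 2016).

When real-valued outputs are available, an attacker can locate the points at which neurons switch and read off weights from the jumps of the gradient (Carlini et al., 2020; Rolnick and Kording, 2020). The *hard-label* setting, in which only the predicted class is returned, is more difficult because nothing is visible away from the decision boundary.

Carlini et al. (2025) proposed a polynomial-time attack for this setting and supported it by experiments. Ito et al. (2025) then asked whether hard-label extraction is really polynomial. They observed that deep neurons may almost never switch, so that meeting the assumptions of the attack can take exponentially many queries in the depth. This leaves two questions. Does any natural family of networks of unbounded depth admit a provably efficient hard-label attack? When depth is an obstacle, is it an obstacle for every algorithm?

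We answer both questions for residual networks (ResNets) with Gaussian weights. The answer is governed by the factor that multiplies the residual branches.

### 1.1 Main Content and Contributions

1. *A Polynomial-Time Algorithm at Any Depth.* Under two explicit conditions on the network, binary labels suffice to recover every pre-activation and the output, up to scaling, in polynomially many bit operations (Theorem 2.3). The degree of the polynomial does not depend on the depth.

2. *A Sharp Threshold for Gaussian ResNets.* For branch scale $\alpha$, depth $L$ and width $d$, the conditions hold whenever $T=\alpha^2L$ is bounded (Theorem 3.2). For large $T$, every algorithm needs $\exp(c\min\{T^2,d^{2/3}\})$ queries (Theorem 3.1). Together these results decide every scaling exponent, including the critical one.

3. *Networks without Skip Connections.* The conditions also hold for Gaussian fully connected networks of any fixed depth (Theorem 3.4).

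To our knowledge, these are the first proofs that exact hard-label extraction is possible in polynomial time at unbounded depth. The published rigorous guarantees that we know of for exact polynomial-time extraction of multilayer ReLU networks use real-valued outputs and stop at two hidden layers.

### 1.2 Organization of the Paper

Sections 1.3 and 1.4 cover earlier work and the model. Section 2 states the general extraction theorem. Section 3 treats Gaussian networks, and Section 4 discusses the scope of the results. The proofs are in Appendices A–C.

### 1.3 Related Works

**Extraction from Real-Valued Outputs.** Carlini et al. (2020), Rolnick and Kording (2020) and Canales-Martínez et al. (2024) developed layer-by-layer attacks on deep networks. Chen et al. (2021) proved that one hidden layer can be learned from queries under Gaussian inputs. Daniely and Granot (2023) proved exact extraction for two hidden layers under general-position and width assumptions. These two theorems allow weights that our assumptions exclude, but they do not cover larger depths or hard labels.

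**Extraction from Hard Labels.** Lowd and Meek (2005) recovered linear classifiers by line search. Chen et al. (2024) extended hard-label extraction to ReLU networks, with exponential running time. Carlini et al. (2025) introduced the strategy of collecting *dual points*, where the decision boundary meets the switching surface of a neuron, grouping them by neuron, and solving for the weights. We adopt this strategy. Ito et al. (2025) identified the difficulty caused by rarely switching neurons and proposed a cross-layer remedy. Ito et al. (2026) and Tang et al. (2026) improved the recovery of neuron signs. Our contribution is a version of the strategy for which sampling, grouping and identification are all proved to work, and which needs no sign recovery.

**Depth and Branch Scaling.** The scale $L^{-1/2}$ is known to be critical for signal propagation in ResNets (Hayou et al., 2021; Marion et al., 2022). At infinite width, insufficient scaling drives the correlation $\rho$ between two hidden states to one. Yu et al. (2026), building on Huang et al. (2020), quantify this by a gain of order $\alpha^2(1-\rho)^{3/2}$ per block. Our lower bound uses this drift and adds finite-width tail bounds that survive a union over exponentially many queries. Jakub and Nica (2024) study the collapse of angles at finite width for networks without skip connections.

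### 1.4 Notations and Settings

**Fundamental Settings.** A network has input dimension $d$ and $N$ neurons, with $3\le d\le N$. The neurons $1,\dots,N$ are divided into $L$ consecutive blocks, each containing at least two neurons. The output has index $0$ and forms block $L+1$. Write $j\prec i$ if the block of $j$ precedes that of $i$. With $\sigma(t)=\max\{t,0\}$, the pre-activations and the output are

$$
z_i(x)=a_i^\top x+b_i+\sum_{j\prec i}c_{ij}\,\sigma(z_j(x)),\qquad f=z_0. \tag{1}
$$

We require that every index $i$ outside the first block has $c_{ij}\ne0$ for some $j$ in the immediately preceding block. Both ResNets and fully connected networks can be written in the form (1).

**Query Model.** The coefficients in (1) are integer multiples of $2^{-B}$ of magnitude at most $2^B$. The algorithm knows $d,N,B$. A query is a rational point $x$, and the answer is the label $\mathbf 1\{f(x)>0\}$. Time is counted in bit operations.

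**Other Notations.** We write $\mu$ for the standard Gaussian measure on $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean or operator norm. Asymptotic notation refers to $N\to\infty$. A quantity is *negligible* if it is $N^{-\omega(1)}$. Positive constants $c,C$ may change from line to line.

## 2 Exact Extraction from Hard Labels

### 2.1 Review of Activation Patterns

Let $\mathcal U_\ell$ be the vector space of formal expressions

$$
F=a^\top x+b+\sum_j\theta_j\,\sigma(z_j),
$$

where $j$ ranges over the blocks before $\ell$. A *pattern* is a vector $s\in\{0,1\}^N$. Replacing every $\sigma(z_j)$ recursively by $s_jz_j$ turns $F$ into an affine function $F^s$. We put $g_i^s=\nabla z_i^s$.

The pattern $s$ *occurs at* $x$ if $(2s_j-1)z_j(x)\ge0$ for every neuron $j$. Induction over the blocks gives two facts.

- **(P1)** The pattern $s$ occurs at $x$ if and only if $(2s_j-1)z_j^s(x)\ge0$ for every neuron $j$. In that case $F(x)=F^s(x)$.
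- **(P2)** Changing $s_j$ from $0$ to $1$ adds a scalar multiple of $z_j^s$ to $F^s$. We denote the scalar by $\partial_jF^s$. It equals $\theta_j$ if $F$ contains no neuron from a block later than that of $j$.

### 2.2 Labels Determine the Network in Polynomial Time

Fix $K\ge1$ and put $\delta=1/(100K^3)$. Call a pair $(x,x')$ *regular* if all patterns $s,s'$ that occur within distance $N^{-2}$ of the set $\{x,x'\}$ satisfy

$$
\frac1K\le\langle g_i^s,g_i^{s'}\rangle\le K,\qquad
|\langle g_i^s,g_j^{s'}\rangle|\le\delta,\qquad
\partial_kf^s\ne0 \tag{2}
$$

for all distinct $i,j\in\{0,\dots,N\}$ and all neurons $k$. A point $x$ is regular if $(x,x)$ is. Both members of a regular pair are regular.

**Assumption 2.1 (Stable Gradients).** A pair drawn from $\mu\otimes\mu$ is regular with probability at least $1-\exp(-\log^3N)$.

**Assumption 2.2 (Moderate Pre-Activations).** For $x\sim\mu$, we have $\max_{0\le i\le N}|z_i(x)|\le K\sqrt{\log N}$ with probability at least $1/2$.

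The gradient of a neuron may turn through a large angle between two inputs, as long as some positive correlation remains. The effect $\partial_kf^s$ of a neuron on the output may be exponentially small.

**Theorem 2.3.** *For every $K\ge1$ there is a randomized hard-label algorithm with running time $(NB)^{C(K)}$ and the following guarantee. For every network satisfying Assumptions 2.1 and 2.2, with probability $1-o(1)$ it outputs a network of the form (1) with rational coefficients such that*

- *after a permutation within each block, every $\hat z_i$ is a nonzero multiple of $z_i$;*
- *$\hat f$ is a positive multiple of $f$ on all of $\mathbb R^d$.*

The proof has three parts. The correlations in (2) tell us which dual points belong to the same neuron. They also force any four switching surfaces to meet the decision boundary in a set that random sampling can find. These intersections make the linear equations for each neuron uniquely solvable.

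Signs need not be recovered. Since $\sigma(-z)=\sigma(z)-z$, replacing a pre-activation by its negative leaves the span of the features unchanged.

## 3 Effects of the Branch Scale on Extraction

The *Gaussian ResNet* of width $d$ and depth $L$ is

$$
h_0=x,\qquad h_\ell=h_{\ell-1}+\alpha V_\ell\,\sigma(W_\ell h_{\ell-1}),\qquad f(x)=u^\top h_L. \tag{3}
$$

The entries of $V_\ell,W_\ell\in\mathbb R^{d\times d}$ and $u\in\mathbb R^d$ are independent $\mathcal N(0,1/d)$ variables, and $N=Ld$. Let $w_i$ be the row of $W_\ell$ and $v_i$ the column of $V_\ell$ belonging to neuron $i$, and put $w_0=u$. Then (3) has the form (1) with $a_i=w_i$, $b_i=0$ and $c_{ij}=\alpha w_i^\top v_j$.

Finitely many bits cannot determine real weights. We therefore round the entries of $\alpha V_\ell$, $W_\ell$ and $u$ to multiples of $2^{-b}$, where $b\ge3N$, so that $B=2b$. Throughout this section,

$$
d\ge\log^4N,\qquad 2^{-N}\le\alpha\le\tfrac1{10},\qquad T=\alpha^2L.
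$$

### 3.1 Slowly Decaying Scales Prevent Exact Extraction

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds when $T,N\ge C$. An algorithm that makes at most*

$$
\exp\big(c\min\{T^2,d^{2/3}\}\big)
$$

*label queries outputs a classifier equal to that of the Gaussian ResNet with probability at most $1/10$.*

The algorithm may be adaptive, randomized and computationally unbounded. Both labels occur, because every block is a bijection. However, the network maps any prescribed list of inputs of this length into a narrow cone, so the attacker typically sees only one label.

### 3.2 Critical and Smaller Scales Permit Polynomial-Time Extraction

**Theorem 3.2.** *For every $T_*>0$ there is $K$ such that, if $T\le T_*$, the Gaussian ResNet satisfies the requirements of Section 1.4 and Assumptions 2.1 and 2.2 with probability $1-o(1)$. Hence it can be extracted from labels in time $(Nb)^{C(T_*)}$.*

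Substituting $T=L^{1-2\gamma}/100$ in the two theorems gives the threshold.

**Corollary 3.3.** *Fix $a>0$ and $\gamma\ge0$. Let $L=\lceil d^a\rceil$, $\alpha=L^{-\gamma}/10$ and $b=3N$. If $\gamma\ge1/2$, exact hard-label extraction succeeds in polynomial time with probability $1-o(1)$. If $\gamma<1/2$, success with probability above $1/10$ requires $\exp(N^{\Omega(1)})$ queries.*

### 3.3 Further Discussion

In Theorem 3.2, the skip connections keep the gradients of a neuron at two inputs correlated through arbitrarily many blocks. At fixed depth, this correlation survives without them.

**Theorem 3.4.** *Fix $L$, and replace the recursion in (3) by $h_\ell=\sigma(W_\ell h_{\ell-1})$. With probability $1-o(1)$ as $d\to\infty$, the rounded network satisfies the requirements of Section 1.4 and Assumptions 2.1 and 2.2 with $K=K(L)$. Hence it can be extracted from labels in time $(Nb)^{C(L)}$.*

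Here the extracted network computes the same function up to a positive factor, but it may contain skip connections.

## 4 Discussion

**Conclusion.** Hard-label extraction can be provably polynomial at unbounded depth, and one-bit answers then reveal the entire real-valued function. For Gaussian ResNets with branch scale proportional to $L^{-\gamma}$, this happens exactly when $\gamma\ge1/2$. Below the threshold, the obstacle created by depth applies to every algorithm.

**Limitations.** The polynomial has a large degree, and the queries use polynomially many bits, so the algorithm is not a practical attack. We verify the assumptions for random weights and make no claim about trained ones. Theorem 3.1 concerns exact extraction and does not exclude a good approximation by a constant classifier. Finally, although every exponent $\gamma$ is decided, the finer range $1\ll T\lesssim\sqrt{\log N}$ remains open.

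## References

- I. A. Canales-Martínez, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, N. Satpute, A. Shamir. Polynomial time cryptanalytic extraction of neural network models. EUROCRYPT, 2024.
- N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.
- N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. EUROCRYPT, 2025.
- S. Chen, A. Klivans, R. Meka. Efficiently learning one hidden layer ReLU networks from queries. NeurIPS, 2021.
- Y. Chen, X. Dong, J. Guo, Y. Shen, A. Wang, X. Wang. Hard-label cryptanalytic extraction of neural network models. ASIACRYPT, 2024.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR, 2023.
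- S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, J. Rousseau. Stable ResNet. AISTATS, 2021.
- K. Huang, Y. Wang, M. Tao, T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. NeurIPS, 2020.
- A. Ito, T. Miura, Y. Todo. Is the hard-label cryptanalytic model extraction really polynomial? Preprint, 2025.
- A. Ito, T. Miura, Y. Todo. End-to-end hard-label cryptanalytic model extraction using efficient sign recovery. arXiv:2609.21941, 2026.
- C. Jakub, M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. JMLR, 2024.
- D. Lowd, C. Meek. Adversarial learning. KDD, 2005.
- P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.
- D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.
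- S. Tang, Z. Chen, Y. Su, Z. Gao, L. Qin, X. Dong. Normal alignment: Improved cryptanalytic sign recovery on hard-label networks. arXiv:2609.18751, 2026.
- F. Tramèr, F. Zhang, A. Juels, M. Reiter, T. Ristenpart. Stealing machine learning models via prediction APIs. USENIX Security, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Z. Yu, G. Chen, J. Lai, B. Li, S. Tian. Branch scaling manifests as implicit architectural regularization for improving generalization in overparameterized ResNets. ICML, 2026. arXiv:2403.04545.

## A Proof of Theorem 2.3

In this appendix, constants depend only on $K$, and $N$ is sufficiently large. By (2) and diagonal dominance, any six or fewer of the gradients $g_i^s$ at a pattern near a regular point have a Gram matrix with spectrum in $[1/(2K),2K]$. In particular, they are linearly independent.

### A.1 Exact Local Computations

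Call a rational number or vector *short* if its bit length is bounded by a suitable polynomial in $N,B$. All coefficients of all $z_i^s$ are short.

On a line through two short points, call a point *critical* if it is the unique zero on that line of some $z_i^s$. Critical points are short, so they are separated by at least $2^{-\mathrm{poly}(N,B)}$. By (P1), the signs of all $z_i$ are constant between consecutive critical points.

Suppose that a testable property of $\operatorname{sign}f$ differs at the ends of a segment. Polynomially many bisection steps then trap a single critical point, and continued fractions recover it exactly.

A nonzero value of $z_i$ at a short point also has magnitude at least $2^{-\mathrm{poly}(N,B)}$. Below, $\varepsilon$ and $\varepsilon'$ denote numbers $2^{-\mathrm{poly}(N,B)}$ chosen small relative to these gaps for the points at hand. Only a bounded number of such choices are nested, so all points remain short. We use two routines.

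- **Root.** Given a segment whose ends have different labels, bisection returns a point on it with $f=0$.
- **Facet.** Suppose that $f(q)=0$, no neuron vanishes at $q$, and the pattern $s$ at $q$ has $g_0^s\ne0$. The label at $q+\varepsilon v$ is $\mathbf 1\{\langle g_0^s,v\rangle>0\}$. Signed coordinate vectors reveal a nonzero entry of $g_0^s$ and its sign. Bisection gives the ratios of the other entries to this one. Thus we obtain a positive multiple of $f^s$.

### A.2 The Algorithm

The parameters $\eta=N^{-C}$ and $M=N^{C'}$ are fixed in Sections A.4 and A.6. The algorithm first performs $M$ independent *trials*.

1. Draw independent $x,\xi_1,\xi_2,\xi_3\sim\mu$. Let $y_a$ be $x+\eta\xi_a$ rounded to the grid $2^{-3N}\mathbb Z^d$. We call $x$ the *center*.
2. Abort if $y_1,y_2$ have the same label. Otherwise, use Root to find $q\in[y_1,y_2]$ and Facet to find an affine function $A_0$ at $q$. Put $n=\nabla A_0$. From now on, test whether $f(y)=0$ by checking whether the labels at $y\pm\varepsilon n$ differ.
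3. Abort unless $A_0(y_1)A_0(y_3)<0$. Let $q'$ be the zero of $A_0$ on $[y_1,y_3]$, and abort if $f(q')=0$. Bisect $[q,q']$ with the test $f=0$ to obtain a critical point $p$. With $v=q'-q$, abort unless $f(p-\varepsilon v)=0$ and $f(p+\varepsilon v)\ne0$.
4. Let $A$ be the result of Facet at $p^-=p-\varepsilon v$. Apply Root to the segment with ends $p+\varepsilon v\pm\varepsilon'n$, where $\varepsilon\ll\varepsilon'$. Let $A'$ be the result of Facet at the point found. Output the *record* $(p^-,A,A')$.

The points $y_a$ can be sampled in polynomial time to total variation error $2^{-N}$, which we ignore. A time limit handles executions in which the precondition of a routine fails.

**Grouping.** The *signature* of a record is a nonzero vector in $\operatorname{span}\{\nabla A,\nabla A'\}$ orthogonal to $\nabla A$. Join two records if the cosine between their signatures has magnitude at least $1/(2K^2)$. The connected components are the *groups*.

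**Solving.** In round $\ell=1,2,\dots$, consider the linear combinations $F$ of $1$, the coordinates of $x$, and the features $\sigma(\hat z_j)$ found in earlier rounds. Let $F^{p^-}$ be the affine function that agrees with $F$ near $p^-$. For each unused group, solve the linear system

$$
F^{p^-}\in\operatorname{span}\{A,A'\}\quad\text{for every record in the group}. \tag{4}
$$

If the solution space is a line, take a generator as a new $\hat z_i$ and mark the group as used. Normalize the generator so that its first nonzero partial derivative at a fixed record point equals one. When all groups are used, solve

$$
F^{p^-}\in\operatorname{span}\{A\}\quad\text{for every record}. \tag{5}
$$

Output a generator $\hat f$, oriented so that $\hat f^{p^-}$ is a positive multiple of $A$.

### A.3 Correctness of the Records and the Groups

A record has *type* $(i,s)$ if no neuron vanishes at $p^-$, the pattern there is $s$, the function $A$ is a positive multiple of $f^s$, and

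$$
\operatorname{span}\{A,A'\}=\operatorname{span}\{f^s,z_i^s\}.
$$

Our choice of $\eta$ will satisfy $\eta\le N^{-4}$.

**Lemma A.1.** *Given a regular center $x$, the following holds except with negligible probability. All $y_a$ are within $N\eta$ of $x$, and the trial either aborts or outputs a record of some type $(i,s)$, where $s$ occurs within $N^{-2}$ of $x$.*

*Proof.* The distance bound follows from $d\le N$ and Gaussian tails. All points used by the trial are then within $N^{-2}$ of $x$.

Take $m\in\{2,3\}$ affine functions $\phi_1,\dots,\phi_m$ with independent gradients. If they have a common zero in the affine hull of $y_1,\dots,y_m$, then $\det(\phi_a(y_b))_{a,b\le m}=0$. This determinant is a nonzero polynomial of degree at most three in the coordinates of the $y_b$. Given $x$, these coordinates are independent and have atoms of mass at most $2^{-3N}/\eta$.

We use the Schwartz–Zippel bound: a nonzero polynomial of degree $D$ in independent variables whose atoms have mass at most $\pi_0$ vanishes with probability at most $D\pi_0$. Take a union over the at most $2N^22^N$ tuples $(f^s,z_i^s)$ and $(f^s,z_i^s,z_j^s)$ with independent gradients. Except with negligible probability, no neuron vanishes at $q$, and at most one vanishes at any zero of $f$ in the triangle $y_1y_2y_3$.

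Facet is therefore valid at $q$. By (2), $f$ is strictly increasing in direction $n$ throughout the ball of radius $N^{-2}$ about $x$. Hence the zero test is correct.

Suppose that the trial reaches Step 4. Then $f(p)=0$, and $f$ is not affine near $p$ along $v$. Thus exactly one neuron $i$ vanishes at $p$, and it changes sign along $v$. Let $s$ and $\bar s$ be the patterns before and after $p$. They differ only at $i$, and $A$ is a positive multiple of $f^s$.

Monotonicity along $n$ shows that the segment in Step 4 has different labels at its ends. Since $f^s$ vanishes on the line $p+\mathbb Rv$, its only zero on that segment is $p+\varepsilon v$, where $s$ does not occur. The root therefore lies strictly inside the region of $\bar s$, and $A'$ is a positive multiple of $f^{\bar s}$. Now (P2) and $\partial_if^s\ne0$ give the required span. ∎

**Lemma A.2.** *Two records as in Lemma A.1, with types $(i,s)$ and $(j,s')$ and a regular pair of centers, are joined if and only if $i=j$.*

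*Proof.* Up to scaling, the signatures are $\nu=g_i^s-\lambda g_0^s$ and $\nu'=g_j^{s'}-\lambda'g_0^{s'}$, with $|\lambda|,|\lambda'|\le\delta K$. Therefore

$$
|\langle\nu,\nu'\rangle-\langle g_i^s,g_j^{s'}\rangle|\le2\delta^2K+\delta^2K^3\le\delta.
$$

Also $\|\nu\|^2,\|\nu'\|^2\in[0.99/K,K]$. The cosine has magnitude at least $0.99/K^2$ if $i=j$, and at most $0.03/K^2$ otherwise. ∎

### A.4 Switching Surfaces Meet on the Decision Boundary

**Lemma A.3.** *There is a constant $C_1>0$ with the following property. Put $\rho=N^{-C_1-2}$ and $\eta=\rho N^{-2}$. For $I\subset\{0,\dots,N\}$ with $0\in I$ and $|I|\le5$, let $X_I$ be the set of regular $x$ such that*

- *some $x^*$ with $\|x-x^*\|\le\eta$ has $z_k(x^*)=0$ for all $k\in I$;*
- *$|z_l(x)|>\rho$ for all $l\notin I$.*

*Then $\mu(X_I)\ge\eta^5N^{-C_1}/2$.*

*Proof.* By Assumption 2.1, there is $x^\circ$ such that $\mathcal R=\{x:(x,x^\circ)\text{ is regular}\}$ has measure at least $1-\exp(-\log^3N)$. Fix a pattern $s^\circ$ at $x^\circ$.

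*Slices.* For any index set $I$ of size $m\le6$, let $E$ be the matrix with columns $g_k^{s^\circ}$, $k\in I$. Write a Gaussian input as $x=x_\perp+Et$, where $x_\perp$ is orthogonal to these columns. The two components are independent, and the density $\psi$ of $t\in\mathbb R^m$ satisfies

$$
c\,e^{-K\|t\|^2}\le\psi(t)\le C. \tag{6}
$$

Call $x_\perp$ *good* if every point $x_\perp+Et$ with $\|t\|\le\log N$ is within $N^{-2}$ of a point of $\mathcal R$. Otherwise, some ball of radius $N^{-2}$ centered on this disc misses $\mathcal R$. By (6), the conditional probability of $x\notin\mathcal R$ is then at least $\exp(-C\log^2N)$. Hence $x_\perp$ is good except with probability $\exp(C\log^2N-\log^3N)$, which is negligible.

For good $x_\perp$, consider the continuous piecewise affine map

$$
Z(t)=\big(z_k(x_\perp+Et)\big)_{k\in I},\qquad\|t\|\le\log N.
$$

Its Jacobians have diagonal entries at least $1/K$ and off-diagonal entries of magnitude at most $\delta$. Integration along segments gives

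$$
\langle Z(t)-Z(t'),t-t'\rangle\ge\frac{\|t-t'\|^2}{2K}. \tag{7}
$$

*Existence of intersections.* Now let $m\le5$. By Assumption 2.2, with probability at least $1/4$ the point $x_\perp$ is good and admits $t_0$ with $\|t_0\|\le\sqrt{\log N}$ and $\|Z(t_0)\|\le3K\sqrt{\log N}$.

By (7), $\langle Z(t),t-t_0\rangle>0$ on the sphere $\|t-t_0\|=7K^2\sqrt{\log N}$. Brouwer's theorem gives a zero $t^*$ inside this sphere. By (6), the event $\|E(t-t^*)\|\le\eta$ has probability at least $c\eta^mN^{-81K^5}$ for every $\eta\le1$. Thus the first condition in the lemma holds on a set of measure at least $\eta^mN^{-C_1}$, with an integer $C_1$ independent of $\eta$.

*Isolation.* A regular point in this set has $|z_k(x)|\le\sqrt K\eta$ for $k\in I$. Fix $l\notin I$ and use the slices for $I\cup\{l\}$. By (7), the inverse of $Z$ is $2K$-Lipschitz. The event $\|t\|>\log N$ has negligible probability. Hence

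$$
\mu\big\{|z_k|\le\sqrt K\eta\text{ for all }k\in I,\ |z_l|\le\rho\big\}\le C\eta^m\rho+N^{-\omega(1)}.
$$

The union of these sets over $l$, together with the irregular points, has measure $o(\eta^mN^{-C_1})$. Removing it proves the claim. ∎

For $x\in X_I$, exactly the neurons in $I\setminus\{0\}$ vanish at $x^*$. The patterns at $x^*$ are therefore arbitrary on these neurons and fixed elsewhere.

**Lemma A.4.** *Let $x\in X_I$, let $i\in I\setminus\{0\}$, and let $s$ occur at $x^*$. A trial centered at $x$ outputs a record of type $(i,s)$ with probability at least $c$.*

*Proof.* Put $\zeta_0=f^s/\eta$ and $\zeta_k=(2s_k-1)z_k^s/\eta$ for $k\in I\setminus\{0\}$. These affine functions vanish at $x^*$. The vector $(\zeta_k(x+\eta\xi))_{k\in I}$ is therefore Gaussian with bounded mean and covariance spectrum in $[1/(2K),2K]$. Rounding changes it by $o(1)$. With probability at least $c$, the event of Lemma A.1 holds and the values lie in the following ranges.

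| Point | $\zeta_0$ | $\zeta_i$ | Every other $\zeta_k$ |
|---|---|---|---|
| $y_1$ | $[1,2]$ | $[1,2]$ | $[1,2]$ |
| $y_2$ | $[-2,-1]$ | $[1,2]$ | $[1,2]$ |
| $y_3$ | $[-2,-1]$ | $[-6,-5]$ | $[1,2]$ |

Let $\bar s$ be $s$ with bit $i$ flipped. For $l\notin I$, the functions $z_l^s$ and $z_l^{\bar s}$ keep their sign at $x^*$ throughout the triangle, because $N\eta=o(\rho)$. By (P1), the segment $[y_1,y_2]$ has pattern $s$. Thus $A_0$ is a positive multiple of $f^s$, and $\zeta_i(q)\ge1$.

The point $q'$ gives weight at least $1/3$ to $y_3$, so $\zeta_i(q')\le-1/3$. Hence $\zeta_i$ has one zero $p$ on $[q,q']$. Before $p$, the pattern is $s$ and $f=0$.

For $k\ne i$, (P2) gives $z_k^{\bar s}=z_k^s+\lambda_kz_i^s$. Taking the inner product of the gradients with $g_i^s$ and using (2), we get $|\lambda_k|\le2\delta K\le1/50$. On $[q,q']$ we have $|\zeta_i|\le6$ and $\zeta_k\ge1$ for $k\in I\setminus\{0,i\}$. By (P1), the pattern after $p$ is therefore $\bar s$. There $f=\lambda_0z_i^s\ne0$. Step 3 finds this point $p$, and the record has type $(i,s)$. ∎

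### A.5 Uniqueness of the Solutions

**Lemma A.5.**

*(a) Let neuron $i$ lie in block $\ell$ or later, and let $F\in\mathcal U_\ell$ not be a multiple of $z_i$. There is $I\supset\{0,i\}$ with $|I|\le5$ such that, for every $x\in X_I$, some pattern $s$ at $x^*$ has $F^s\notin\operatorname{span}\{f^s,z_i^s\}$.*

*(b) Let $F\in\mathcal U_{L+1}$ not be a multiple of $f$. There is $I\ni0$ with $2\le|I|\le3$ such that, for every $x\in X_I$, some pattern $s$ at $x^*$ has $F^s\notin\operatorname{span}\{f^s\}$.*

*Proof.* (a) Suppose that $F^s=a_sz_i^s+b_sf^s$ for all patterns at $x^*$. Flipping a bit $k\in I\setminus\{0,i\}$ changes each of $F^s,z_i^s,f^s$ by a multiple of $z_k^s$. Since $z_i^s,f^s,z_k^s$ are linearly independent, the coefficients $a_s,b_s$ do not change. They are therefore constants $a,b$, and

$$
\partial_kF^s=a\,\partial_kz_i^s+b\,\partial_kf^s. \tag{8}
$$

We now choose $I$ so that this is impossible. Include another neuron $i'$ from the block of $i$. Neither $F$ nor $z_i$ depends on it, whereas $\partial_{i'}f^s\ne0$. Thus (8) gives $b=0$. If $i$ is in the first block, then $F$ and $z_i$ are affine and $F=az_i$, a contradiction.

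Otherwise, include a neuron $j_0$ from the block immediately before that of $i$, with $c_{ij_0}\ne0$. We may assume that its coefficient in $F$ is zero. This is automatic if $i$ lies beyond block $\ell$. If $i$ lies in block $\ell$, subtract a multiple of $z_i$ from $F$, which does not affect the claim. Now $\partial_{j_0}F^s=0$ and $\partial_{j_0}z_i^s=c_{ij_0}$, so (8) gives $a=0$.

Thus $F^s=0$ for all patterns at $x^*$. If $F$ has no neuron terms, this contradicts $F\ne0$. Otherwise, include in $I$ a latest neuron $j$ with $\theta_j\ne0$. Then $\theta_j=\partial_jF^s=0$, again a contradiction.

(b) Choose $j_0$ in the last block with $c_{0j_0}\ne0$. Subtract a multiple of $f$ so that $\theta_{j_0}=0$. Let $I$ consist of $0$, $j_0$ and, if one exists, a latest neuron $j$ with $\theta_j\ne0$. If $F^s=b_sf^s$ for all patterns at $x^*$, the same argument shows that $b_s$ is constant. Flipping $j_0$ shows that this constant is zero, and we conclude as in (a). ∎

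### A.6 Completion of the Proof

For each neuron $i$ and each $\ell$ up to its block number, consider system (4) on $\mathcal U_\ell$, using all records of types $(i,\cdot)$. Its intended solution space is $\mathbb Rz_i$ if $i$ lies in block $\ell$. Otherwise it is $\{0\}$, since $z_i\notin\mathcal U_\ell$. For system (5) on $\mathcal U_{L+1}$, the intended space is $\mathbb Rf$. The intended solutions satisfy every constraint.

Suppose that, after some trials, one of these systems has an unintended solution $F$. By Lemmas A.3–A.5, the next trial excludes $F$ with conditional probability at least

$$
\pi_1=c\,\eta^5N^{-C_1}.
$$

Each exclusion lowers the dimension, which is initially at most $3N$. Take $M=3N\lceil N/\pi_1\rceil$ and divide the trials into $3N$ equal batches. A given system then retains an unintended solution with probability at most $3Ne^{-N}$. There are at most $NL+1$ systems.

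Since $M$ is polynomial, with probability $1-o(1)$ all pairs of centers are regular, Lemma A.1 applies to every trial, and all systems have their intended solution spaces. In particular, every neuron has a record. By Lemma A.2, the groups correspond exactly to the neurons.

We now use induction on the rounds. If $\hat z_j$ is a nonzero multiple of $z_j$, then $\sigma(\hat z_j)$ is a positive multiple of either $\sigma(z_j)$ or $\sigma(z_j)-z_j$. The features available in round $\ell$ therefore form a basis of $\mathcal U_\ell$. That round recovers exactly the neurons of block $\ell$. Finally, (5) recovers a positive multiple of $f$.

The normalization makes each ratio $\hat z_i/z_i$ the reciprocal of an entry of some $g_i^s$, so these ratios are short. The changes of basis are triangular with short entries and short inverses. All linear systems consequently have polynomial size and bit length, which proves the time bound. ∎

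## B Proof of Theorem 3.1

### B.1 Preliminaries

In Appendices B and C we use Bernstein's inequality, the sub-Gaussian form of Azuma's inequality, and the following facts (see Vershynin, 2018).

- A $d\times d$ matrix $G$ with independent $\mathcal N(0,1/d)$ entries satisfies $\mathbb P(\|G\|>3)\le2e^{-d/2}$.
- For a standard Gaussian vector $g$ and a matrix $H$ with $\|H\|\le c$, we have $\log\mathbb E\exp(g^\top Hg-\operatorname{tr}H)\le C\|H\|_F^2$. Consequently, for $w\sim\mathcal N(0,I_d/d)$, $\|H\|\le\Lambda$ and $0<t\le\Lambda$, the Hanson–Wright inequality gives $\mathbb P(|w^\top Hw-\operatorname{tr}H/d|>t)\le2e^{-cdt^2/\Lambda^2}$.

Let $\mathcal G$ be the event that all $\|W_\ell\|$, $\|V_\ell\|$ and $\|u\|$ are at most $3$. It fails with probability at most $CLe^{-d/2}$.

We analyze the unrounded network first. Rounding changes each weight matrix by at most $d2^{-b}$ in norm. On $\mathcal G$, every block is $4$-Lipschitz, and so is its linearization at any pattern. Telescoping, and using $CLd4^L2^{-b}\le2^{-N}$, gives

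$$
|z_i^{\rm rounded}(x)-z_i(x)|\le2^{-N}\|x\|,\qquad
\|g_i^{s,\rm rounded}-g_i^s\|\le2^{-N}. \tag{9}
$$

### B.2 Collapse of Angles at Finite Width

Put $T_0=\min\{T,d^{1/3}\}$ and $\bar h_\ell(x)=h_\ell(x)/\|h_\ell(x)\|$. Constants in the rest of this appendix are absolute.

**Lemma B.1.** *If $T_0\ge1$ and $N$ is large, then for all fixed nonzero $x,x'$,*

$$
\mathbb P\big(\|\bar h_L(x)-\bar h_L(x')\|>C/T_0\big)\le\exp(-cd^{2/3}).
$$

*Proof.* Let $\Delta_\ell=\|\bar h_\ell(x)-\bar h_\ell(x')\|^2$. By positive homogeneity, once this quantity is zero it stays zero, so we may assume that it is positive.

Condition on the first $\ell$ blocks. Let $e,e'$ be the two normalized states and $\Phi$ the next block. Define

$$
R_0=\frac{\|\Phi(e)-\Phi(e')\|^2}{\Delta_\ell},\qquad R_1=\|\Phi(e)\|^2,\qquad R_2=\|\Phi(e')\|^2.
$$

For nonzero vectors, $\|y-y'\|^2\ge\|y\|\|y'\|\,\big\|y/\|y\|-y'/\|y'\|\big\|^2$. Hence

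$$
\log\Delta_{\ell+1}\le\log\Delta_\ell+\log R_0-\tfrac12\log R_1-\tfrac12\log R_2. \tag{10}
$$

*Drift.* Let $\vartheta\in(0,\pi]$ be the angle between $e$ and $e'$. The arc-cosine formula (Cho and Saul, 2009) gives

$$
\mathbb E\|\sigma(We)-\sigma(We')\|^2=\frac{\Delta_\ell}2-\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi}.
$$

As in Huang et al. (2020) and Yu et al. (2026), the last term is of cubic order. Explicitly,

$$
\sin\vartheta-\vartheta\cos\vartheta=\int_0^\vartheta t\sin t\,dt\ge\int_0^{\vartheta/2}\frac{2t^2}{\pi}\,dt=\frac{\vartheta^3}{12\pi},
$$

and $\vartheta^2\ge\Delta_\ell$. Therefore

$$
\mathbb ER_1=\mathbb ER_2=1+\frac{\alpha^2}2,\qquad
\mathbb ER_0\le1+\frac{\alpha^2}2-\frac{\alpha^2\sqrt{\Delta_\ell}}{120}.
$$

It follows that $\log\mathbb ER_0-\log\mathbb ER_1\le-\alpha^2\sqrt{\Delta_\ell}/125$.

*Fluctuations.* Each $R_a$ has the law of

$$
1+2\alpha\|\phi\|\frac{g_1}{\sqrt d}+\alpha^2\|\phi\|^2\frac{\|g\|^2}d.
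$$

Here $g\sim\mu$ is independent of $\phi$, which is $(\sigma(We)-\sigma(We'))/\sqrt{\Delta_\ell}$, $\sigma(We)$ or $\sigma(We')$. The coordinates of $\sqrt d\,\phi$ are independent, and each is bounded in magnitude by that of a standard Gaussian. For $Y_a=R_a-\mathbb ER_a$, Bernstein's inequality therefore gives

$$
\mathbb P(|Y_a|>\alpha t)\le Ce^{-cdt^2}\quad(0<t\le1),\qquad\mathbb EY_a^2\le C\alpha^2.
$$

Consider the last $n_0=\lfloor T_0/\alpha^2\rfloor$ blocks. Except with probability $CLe^{-cd^{2/3}}$, all their $Y_a$ satisfy $|Y_a|\le\alpha d^{-1/6}$. On this event,

$$
\Big|\log R_a-\log\mathbb ER_a-\frac{Y_a}{\mathbb ER_a}\Big|\le\alpha^2d^{-1/3},
$$

and these errors sum to at most one for each $a$.

The truncated variables $Y_a\mathbf 1\{|Y_a|\le\alpha d^{-1/6}\}/\mathbb ER_a$ are conditionally sub-Gaussian with parameter $C\alpha/\sqrt d$. By Cauchy–Schwarz, their conditional means have magnitude at most $Ce^{-cd^{2/3}}$. Azuma's inequality shows that their sums over all final segments of the window are bounded by $2$, except with probability $CLe^{-cd/T_0}$. Since $\log L\le d^{1/4}$ and $d/T_0\ge d^{2/3}$, the total failure probability is at most $e^{-cd^{2/3}}$.

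*Integration.* Put $S_\ell=(\alpha^2/125)\sum_{k=\ell}^{L-1}\sqrt{\Delta_k}$. Summing (10) gives

$$
\log\Delta_L\le\log\Delta_\ell-S_\ell+C\qquad(L-n_0\le\ell<L).
$$

Thus $e^{-S_\ell/2}(S_\ell-S_{\ell+1})\ge c\alpha^2\sqrt{\Delta_L}$. The left sides sum to at most $\int_0^\infty e^{-t/2}dt=2$. Since $\alpha^2n_0\ge T_0/2$, we obtain $\sqrt{\Delta_L}\le C/T_0$. ∎

### B.3 The Query Lower Bound

Let $Q=\lfloor\exp(c_0T_0^2)\rfloor$ for a small absolute constant $c_0$. By averaging, it suffices to treat a deterministic algorithm with at most $Q$ queries. The label of the origin is always zero, so we may assume that its queries are nonzero.

For each $\beta\in\{0,1\}$, run the algorithm with every answer equal to $\beta$. Collect its queries. If its output assigns the label $1-\beta$ to some nonzero point, collect one such point as well. The two runs give a set $\mathcal X$ of at most $2Q+2$ points that does not depend on the network. We may take it to be nonempty and fix $x_1\in\mathcal X$.

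For small $c_0$, Lemma B.1 and a union bound give $\|\bar h_L(x)-\bar h_L(x_1)\|\le C/T_0$ on all of $\mathcal X$, with probability $1-o(1)$. Condition on such blocks. The vector $\sqrt d\,u$ is standard Gaussian, so

$$
\mathbb E\max_{x\in\mathcal X}\big|\sqrt d\,u^\top(\bar h_L(x)-\bar h_L(x_1))\big|
\le\frac C{T_0}\sqrt{2\log(2|\mathcal X|)}\le10^{-4},
$$

provided that $c_0$ is small and $T_0$ is large.

The maximum is therefore at most $0.005$ with probability at least $0.98$. Also $|\sqrt d\,u^\top\bar h_L(x_1)|\ge0.01$ with probability at least $0.99$. When both events hold, $f$ has constant sign on $\mathcal X$, and $|f(x)|\ge0.005\|h_L(x)\|/\sqrt d$ there.

On $\mathcal G$, every residual branch is $0.9$-Lipschitz, so $\|h_L(x)\|\ge10^{-L}\|x\|$. By (9), rounding preserves the signs on $\mathcal X$. The rounded branches are still contractions, so each rounded block is a bijection of $\mathbb R^d$. The rounded $u$ is nonzero, and hence both labels occur at nonzero points.

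Thus, with probability at least $0.97-o(1)$, all points of $\mathcal X$ have a common label $\beta$ although both labels occur at nonzero points. The algorithm then follows the run for $\beta$. Its output either misses the label $1-\beta$ at all nonzero points or assigns it to a point of $\mathcal X$. In both cases the output is wrong. ∎

## C Proofs of Theorems 3.2 and 3.4

### C.1 Proof of Theorem 3.2

Constants may now depend on $T_*$. Draw $x,x'\sim\mu$ independently of the weights. Except with probability $Ce^{-cd}$, their norms lie in $[\sqrt d/2,2\sqrt d]$ and their cosine is at least $-1/10$. Fix such a pair.

Reveal the weights in the order $W_1,V_1,\dots,W_L,V_L,u$. Call a random pattern *predictable* if its bits in block $\ell$ are determined once $W_\ell$ has been revealed. Let $D_\ell$ be the diagonal matrix of these bits, and put

$$
J_0=I,\qquad J_\ell=(I+\alpha V_\ell D_\ell W_\ell)J_{\ell-1}.
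$$

For an index $i$ in block $\ell$, we have $g_i^s=J_{\ell-1}^\top w_i$.

**Lemma C.1.** *For a predictable pattern, $\max_\ell\|J_\ell\|\le\Lambda:=8e^{27T_*}$ except with probability $CLe^{-cd}$.*

*Proof.* Condition on all $W_\ell$, with $\|W_\ell\|\le3$, and fix a unit vector $v$. Given the earlier matrices $V_k$, the ratio $\|J_\ell v\|^2/\|J_{\ell-1}v\|^2$ has the law of

$$
1+2\beta g_1/\sqrt d+\beta^2\|g\|^2/d,
$$

where $g\sim\mu$ and $0\le\beta\le3\alpha\le0.3$. By $1+t\le e^t$ and Cauchy–Schwarz, its $d$-th moment is at most

$$
\mathbb E\exp\big(2\beta\sqrt d\,g_1+\beta^2\|g\|^2\big)\le e^{4\beta^2d}(1-4\beta^2)^{-d/4}\le e^{54\alpha^2d}.
$$

Hence $\mathbb E\|J_\ell v\|^{2d}\le e^{54Td}$, and $\mathbb P(\|J_\ell v\|>\Lambda/2)\le16^{-d}$. Take a union bound over $\ell$ and over a $1/2$-net of the sphere with at most $5^d$ points. ∎

**Lemma C.2.** *There is a constant $K_0$ such that, for every fixed $\delta_0>0$, two predictable patterns $s,s'$ satisfy*

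$$
\tfrac34\le\langle g_i^s,g_i^{s'}\rangle\le K_0,\qquad
|\langle g_i^s,g_j^{s'}\rangle|\le\delta_0\quad(i\ne j),
$$

*except with probability $CN^2e^{-cd}$, where $c$ may depend on $\delta_0$.*

*Proof.* Primes refer to $s'$. In each conditional estimate below, we discard the histories on which the norm bounds of $\mathcal G$ or Lemma C.1 have already failed. These bounds give the upper bound $K_0=9\Lambda^2$.

For $i\ne j$, assume by symmetry that the block $\ell$ of $j$ is not earlier than that of $i$. Then

$$
\langle g_i^s,g_j^{s'}\rangle=w_j^\top J'_{\ell-1}g_i^s,
$$

and $w_j$ is independent of $J'_{\ell-1}g_i^s$. The inner product is conditionally centered Gaussian with variance at most $9\Lambda^4/d$. This proves the off-diagonal bound.

For the lower bound, put $X_\ell=J_\ell(J'_\ell)^\top$. Hanson–Wright gives, for all $i$ in block $\ell$ and with the stated probability,

$$
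\Big|\langle g_i^s,g_i^{s'}\rangle-\frac{\operatorname{tr}X_{\ell-1}}d\Big|\le\frac18. \tag{11}
$$

Let $H_\ell=D_\ell W_\ell X_{\ell-1}W_\ell^\top D'_\ell$. Expanding the product gives

$$
\operatorname{tr}X_\ell-\operatorname{tr}X_{\ell-1}
=\alpha\operatorname{tr}(V_\ell D_\ell W_\ell X_{\ell-1})
+\alpha\operatorname{tr}(X_{\ell-1}W_\ell^\top D'_\ell V_\ell^\top)
+\alpha^2\operatorname{tr}(V_\ell H_\ell V_\ell^\top).
$$

Given the weights revealed before $V_\ell$, the mean of this increment is

$$
\alpha^2\operatorname{tr}H_\ell=\alpha^2\sum_{i\text{ in block }\ell}s_is'_i\langle g_i^s,g_i^{s'}\rangle. \tag{12}
$$

The linear part of the increment is Gaussian with variance at most $C\alpha^2$. The quadratic part, as a form in the entries of $\sqrt d\,V_\ell$, has operator norm at most $C\alpha^2/d$ and Frobenius norm at most $C\alpha^2$. The centered increment $Y_\ell$ therefore satisfies $\mathbb E[e^{-Y_\ell}\mid\text{past}]\le e^{C\alpha^2}$.

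By Markov's inequality, all partial sums of the $Y_\ell$ are at least $-d/8$, except with probability $Le^{CT-d/8}$. Thus

$$
\operatorname{tr}X_\ell\ge\frac{7d}8+\alpha^2\sum_{k\le\ell}\operatorname{tr}H_k.
$$

If the lower bound of the lemma holds in blocks $1,\dots,\ell$, then (12) is nonnegative in these blocks. Hence $\operatorname{tr}X_\ell\ge7d/8$, and (11) gives the lower bound in block $\ell+1$. The induction starts from $X_0=I$. ∎

We now pass from predictable patterns to all patterns near $x$ and $x'$.

**Size of the hidden states.** The pattern at $x$ is predictable, and $h_\ell(x)=J_\ell x$ for this pattern. Hence $\|h_\ell(x)\|\le2\Lambda\sqrt d$.

While the norm bounds hold, the martingale $x^\top h_\ell(x)/\|x\|^2$ has conditionally Gaussian increments of variance at most $9\alpha^2\Lambda^2/d$. It starts at one, so it stays above $1/2$ except with probability $CLe^{-cd}$. Thus $\|h_\ell(x)\|\ge\sqrt d/4$.

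Given the earlier weights, each $z_i(x)$ in block $\ell$ has law $\mathcal N(0,\|h_{\ell-1}(x)\|^2/d)$. Choose $K\ge2K_0$ large enough. Then $\max_i|z_i(x)|\le(K/2)\sqrt{\log N}$ with joint probability $1-o(1)$. By (9) and Markov's inequality, Assumption 2.2 holds for a $1-o(1)$ fraction of networks.

**Nearby patterns.** Call neuron $i$ *undecided* at $x$ if $|z_i(x)|\le1/N$. While the lower bound on the hidden states holds, each neuron is undecided with conditional probability at most $C/N$. Put $r=\lceil\log^3N\rceil$. The probability that this lower bound holds and at least $r$ neurons are undecided is at most

$$
\binom Nr(C/N)^r\le C^r/r!\le\exp(-3\log^3N).
$$

For each fixed string in $\{0,1\}^r$, define a pattern by assigning its bits, in order, to the first $r$ undecided neurons. Every other neuron receives its actual state at $x$. These $2^r$ patterns are predictable. Do the same for $x'$, and apply Lemma C.2 with $\delta_0=\delta/2$ to all pairs of the resulting patterns. Since $d\ge\log^4N$, the total failure probability is at most

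$$
C4^rN^2e^{-cd}+2\exp(-3\log^3N)\le\exp(-2\log^3N).
$$

By (9), these patterns satisfy the first two conditions of (2) in the rounded network.

Now follow a segment of length at most $N^{-2}$ from $x$ in the rounded network. Until a decided neuron vanishes, every occurring pattern belongs to our family. Each pre-activation therefore changes by at most $\sqrt KN^{-2}$. A decided neuron starts with magnitude at least $1/(2N)$, so it cannot vanish. Our family thus contains all patterns near $x$, and likewise near $x'$.

Markov's inequality over the weights now gives the first two conditions of (2), with the probability required in Assumption 2.1, for a $1-o(1)$ fraction of networks.

**Nonzero coefficients.** For a fixed pattern, $\partial_kf^s$ is a polynomial of degree at most $2L$ in the rounded weights. It is nonzero, since its lowest-degree part is $u^\top(\alpha v_k)$. The coefficients $c_{ij}$ for $j\prec i$ are also nonzero polynomials.

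The rounded weights are independent, with atoms of mass at most $2^{-b}\sqrt d/\alpha\le2^{-2N}\sqrt d$. There are at most $N2^N+N^2$ polynomials. By Schwartz–Zippel, with probability $1-o(1)$ none vanishes. This gives the last condition of (2) and the requirement on the $c_{ij}$ in Section 1.4. The bound on the magnitudes of the coefficients holds on $\mathcal G$. ∎

### C.2 Proof of Theorem 3.4

We follow Section C.1 with $J_\ell=D_\ell W_\ell J_{\ell-1}$ and constants depending on $L$. On $\mathcal G$, the bound $\|J_\ell\|\le3^L$ replaces Lemma C.1. The ratio $\|h_\ell(x)\|^2/\|h_{\ell-1}(x)\|^2$ has conditional mean $1/2$. Bernstein's inequality therefore gives $\|h_\ell(x)\|\ge2^{-\ell}\|x\|$ except with probability $Ce^{-cd}$.

The upper and off-diagonal gradient bounds, the bound on the pre-activations, and the treatment of nearby patterns are unchanged. It remains to check the diagonal lower bound and the nonzero coefficients.

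The inputs have cosine at least $-1/10$, and all later states have nonnegative inner product. Each neuron is therefore active at both $x$ and $x'$ with conditional probability at least

$$
\frac14-\frac{\arcsin(1/10)}{2\pi}>0.23.
$$

Except with probability $Ce^{-cd}$, at least $0.22d$ neurons in every block are active at both inputs. Since $r=o(d)$, any two patterns in our family share at least $d/5$ active neurons in each block.

Use (11) with tolerance $10^{-L}/2$ in place of $1/8$. In the present architecture,

$$
\operatorname{tr}X_\ell=\sum_{i\text{ in block }\ell}s_is'_i\langle g_i^s,g_i^{s'}\rangle.
$$

Induction gives $\operatorname{tr}X_\ell/d\ge10^{-\ell}$, and hence $\langle g_i^s,g_i^{s'}\rangle\ge10^{-L}/2$ for all $i$. We enlarge $K$ accordingly.

Finally, $\partial_kf^s$ is a nonzero polynomial in the weights whenever every block contains an active neuron. This holds for every pattern in our family. The coefficients between consecutive blocks are individual weights. The Schwartz–Zippel argument therefore applies again, and Theorem 2.3 completes the proof. ∎
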